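# A sharp memory threshold for a family of derivative-free conjugate gradient methods on strongly monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the worst-case iteration count of the derivative-free conjugate gradient methods of Cheng, Xiao and Hu depends on the memory $M$ of their line search. For strongly monotone Lipschitz systems and sufficiently small line search tolerances, the residual is reduced by a factor $\varepsilon$ within $C^M\min\{\varepsilon^{-2},\exp(C2^{M/2})\}\ln(2/\varepsilon)$ iterations. For each constant value of the family parameter, with unit initial steplength and halving, we construct smooth planar systems that require $\varepsilon^{-2+o(1)}$ iterations when $2\log_2\ln(1/\varepsilon)\le M\le\varepsilon^{-1/2}$. Their Jacobians lie within any prescribed relative distance of a fixed large multiple of the identity. Thus the exponent 2 and the doubly exponential dependence on $M$ cannot be improved. A restart rule makes the dependence on $M$ linear.

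*MSC:* 65H10; 90C60

*Keywords:* Conjugate gradient method; Nonmonotone line search; Worst-case complexity

## 1. Introduction

This paper concerns the cost of solving

$$g(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

from values of $g$ alone, when $g$ is strongly monotone and Lipschitz continuous. We write $N(\varepsilon)$ for the first index $k$ with $\|g(x_k)\|\le\varepsilon\|g(x_0)\|$, where $0<\varepsilon<1$.

La Cruz, Martínez and Raydan [10] introduced DF-SANE, which searches along $\pm g(x_k)$. Its line search combines the rule of Grippo, Lampariello and Lucidi [8], which compares a trial value with the largest of the last $M$ values, with the summable tolerances of Li and Fukushima [11]. Cheng, Xiao and Hu [4] replaced the residual direction by a family of Polak–Ribière–Polyak (PRP) directions built from those of [3,12]. Their convergence theorem for the resulting method, DF-SDCG, allows any $M$ and gives no rate. Their experiments use $M=10$ for DF-SANE and $M=1$ for DF-SDCG.

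Rates are known for related methods. For minimization with gradient-related directions, Dai [5] proved R-linear convergence on uniformly convex functions, and Cartis, Sampaio and Toint [2] proved an $O(\varepsilon^{-2})$ bound without convexity. For equations with a Lipschitz Jacobian, Grapiglia and Chorobura [7] showed that a class of derivative-free nonmonotone methods reaches approximate stationarity in $O(\varepsilon^{-2}|\log\varepsilon|)$ evaluations. They also gave two methods that need $O(|\log\varepsilon|)$ evaluations in the strongly monotone case.

These results do not cover DF-SDCG, whose directions are controlled only indirectly: a sufficiently short step brings the next direction close to $-g$. This self-restarting behaviour of PRP formulas was formalized by Gilbert and Nocedal [6]. We show that it interacts badly with the memory. For small tolerances DF-SDCG satisfies $N(\varepsilon)\le K(M)\ln(2/\varepsilon)$. However, with unit initial steplength and halving, the best possible $K(M)$ is $\exp(\Theta(2^{M/2}))$ on a fixed class of systems whose condition number is as close to 1 as we please. On this class the worst-case count passes from $\varepsilon^{-o(1)}$ to $\varepsilon^{-2+o(1)}$ at

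$$M=2\log_2\ln(1/\varepsilon)+O(1).$$

With the residual direction and the same line search, $O(M\ln(2/\varepsilon))$ iterations suffice. We know of no earlier upper or lower complexity bound for DF-SDCG.

Section 2 recalls the algorithm. Section 3 proves the upper bound, and Section 4 constructs the examples.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $g'(x)$ for the Jacobian. We put $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

## 2. Algorithm

The iteration is $x_{k+1}=x_k+\chi_k\alpha_kd_k$, with $\alpha_k>0$ and $\chi_k=\pm1$. In [4] the sign $\chi_k$ is absorbed into $d_k$ before the next direction is formed. After collecting terms, formula (2.6) of [4] reads $d_k=-g_k+w_k$, where $w_0=0$ and

$$w_{k+1}=\frac{\chi_k}{\|g_k\|^2}\Big[(g_{k+1}^Ty_k)Pd_k-(1-\lambda_{k+1})(g_{k+1}^Td_k)Py_k\Big]. \tag{2.1}$$

Here $P$ is the orthogonal projector onto $g_{k+1}^\perp$, so $g_k^Td_k=-\|g_k\|^2$ for all $k$. The choices $\lambda_k=0$ and $\lambda_k=1$ give the directions of [12] and [3], respectively.

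**Algorithm 2.1** (DF-SDCG [4]).

*Step 1.* Choose $x_0$, an integer $M\ge1$, constants $0<\rho_{\min}<\rho_{\max}<1$, $0<\sigma_{\min}<\sigma_{\max}$ and $\gamma_1,\gamma_2>0$, a bounded sequence $\{\lambda_k\}$ and a positive summable sequence $\{\eta_k\}$. Put $k=0$.

*Step 2.* Choose $\sigma_k$ with $|\sigma_k|\in[\sigma_{\min},\sigma_{\max}]$, and put $\alpha_+=\alpha_-=1$.

*Step 3.* Test first $a=\alpha_+\sigma_k$ and then $a=-\alpha_-\sigma_k$ in

$$\|g(x_k+ad_k)\|^2+a^2\big(\gamma_1\|g_k\|^2+\gamma_2\|d_k\|^2\big)\le\max_{0\le j\le\min\{k,M-1\}}\|g_{k-j}\|^2+\eta_k. \tag{2.2}$$

If both fail, multiply each of $\alpha_\pm$ by a factor in $[\rho_{\min},\rho_{\max}]$ and repeat. The first successful $a$ is $\chi_k\alpha_k$.

*Step 4.* Form $x_{k+1}$. Unless it is accurate enough, compute $d_{k+1}$ from (2.1), increase $k$ and return to Step 2.

## 3. Convergence analysis

In this section all choices allowed by Algorithm 2.1 are permitted.

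**Assumption 3.1.** (i) There are $0<\mu\le L$ such that, for all $x,z$,

$$(g(x)-g(z))^T(x-z)\ge\mu\|x-z\|^2,\qquad \|g(x)-g(z)\|\le L\|x-z\|.$$

(ii) $|\lambda_k|\le\Lambda$ for all $k$, and $\sum_k\eta_k\le\varepsilon^2\|g_0\|^2$.

This assumption is in force throughout the section. Constants depend only on $\mu,L,\Lambda$ and the constants $\rho,\sigma,\gamma$ of Step 1. They do not depend on $M$, $n$ or $\varepsilon$. Put $\kappa=L/\mu$ and

$$r_k=\|g_k\|,\qquad u_k=\frac{\|s_k\|}{r_k},\qquad \omega_k=\frac{\|w_k\|}{r_k},\qquad D_k=\frac{\|d_k\|}{r_k}=\sqrt{1+\omega_k^2}.$$

Fix any $N$ such that $r_k>\varepsilon r_0$ for all $k\le N$.

**Lemma 3.1.** *There are $B\ge1$ and $c>0$ such that, for $k<N$:*

(a) *$\omega_{k+1}\le Bu_kD_k$ and $D_{k+1}\le BD_k^2$;*

(b) *if $D_k\ge2\kappa$, then $D_{k+1}/r_{k+1}\le BD_k/r_k$;*

(c) *if $\omega_k\le1/(2\kappa)$, then $u_k\ge c$.*

**Proof.** By (2.1), $\omega_{k+1}\le(2+\Lambda)Lu_kD_k$. Since $u_k\le\sigma_{\max}D_k$, this gives (a).

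For (b), put $R=r_{k+1}/r_k$. Strong monotonicity and $|g_k^Ts_k|=r_k\|s_k\|/D_k$ give $\mu u_k\le R+1/D_k$. Hence $R\ge1-Lu_k\ge\frac12-\kappa R$. Both 1 and $u_k$ are therefore bounded by constant multiples of $R$. Now use $D_{k+1}\le1+(2+\Lambda)Lu_kD_k$.

For (c), let $a>0$ and $y=g(x_k+ad_k)-g_k$. Then $g_k^Ty=(w_k-d_k)^Ty\le-\frac12\mu a\|d_k\|^2$, so (2.2) holds if $a\le\mu/(L^2+\gamma_1+\gamma_2)$. One trial in each round of Step 3 is positive. The number of reductions is thus at most a constant $j_0$, and $u_k\ge\alpha_k\ge\sigma_{\min}\rho_{\min}^{j_0}$. $\square$

To absorb the tolerances, define

$$\varphi_k=r_k^2+\sum_{l\ge k}\eta_l,\qquad V_k=\max_{0\le j\le\min\{k,M-1\}}\varphi_{k-j}.$$

Then $r_k^2\le\varphi_k\le2r_k^2$ for $k\le N$, and (2.2) gives

$$\varphi_{k+1}+\gamma_2\|s_k\|^2\le V_k. \tag{3.1}$$

In particular, $V_k$ is nonincreasing. Working backwards from $N$, choose $0=\nu_0<\dots<\nu_I=N$ with $\nu_i-\nu_{i-1}\le M$ and $\varphi_{\nu_{i-1}}=V_{\nu_i-1}$. Put $\Phi_i=\varphi_{\nu_i}$ and $H_i=D_{\nu_i}$. Then $\varphi_l\le\Phi_{i-1}$ for $\nu_{i-1}\le l\le\nu_i$, so $\Phi_i$ is nonincreasing.

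The next lemma limits the growth of the direction between two of these indices.

**Lemma 3.2.** *There is $C_1\ge2$ such that, for $\nu_{i-1}\le l\le\nu_i$,*

$$D_l\le C_1^MH_{i-1}\min\{\varepsilon^{-1},\exp(C_12^{\,l-\nu_{i-1}})\}.$$

**Proof.** If $D_j\ge2\kappa$ for all $j\in[\nu_{i-1},l)$, use Lemma 3.1(b) and $r_l\le\sqrt2\,r_{\nu_{i-1}}$. Otherwise let $j$ be the last index in this range with $D_j<2\kappa$. Lemma 3.1(a) gives $D_{j+1}\le4B\kappa^2$ and $BD_l\le(2B\kappa)^{2^{l-j}}$. Lemma 3.1(b) gives $D_l\le B^MD_{j+1}r_l/r_{j+1}$, and $r_l/r_{j+1}\le\sqrt2/\varepsilon$. $\square$

The following is a quantitative form of the backward induction in [8].

**Lemma 3.3.** *There are $C_2\ge1$ and $\delta\in(0,\frac12]$ with the following property. If $J<\nu\le N$, $V_{\nu-1-J}\le V$, $\varphi_\nu\ge(1-\theta^2)V$ and $0<\theta\le\delta^{2^J}$, then*

$$Bu_{\nu-1-j}\le C_2\theta^{2^{-j}}<\min\{c,1/(8\kappa)\},\qquad 0\le j\le J. \tag{3.2}$$

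**Proof.** For $\nu-1-J\le l\le\nu$ put $a_l=1-\varphi_l/V\in[0,1]$. For $l<\nu$, (3.1) gives $\|s_l\|^2\le Va_{l+1}/\gamma_2$. Also

$$\varphi_{l+1}-\varphi_l\le r_{l+1}^2-r_l^2\le2L\sqrt V\|s_l\|.$$

Hence $a_l\le E\sqrt{a_{l+1}}$ with $E=1+2L/\sqrt{\gamma_2}$. By induction, $a_{\nu-j}\le E^2\theta^{2^{1-j}}$ for $j\le J+1$. If $E^2\delta\le\frac12$, then $r_{\nu-1-j}^2\ge V/4$ for $j\le J$, and so $u_{\nu-1-j}\le2E\theta^{2^{-j}}/\sqrt{\gamma_2}$. This determines $C_2$. Decreasing $\delta$ gives the second inequality. $\square$

Given $\theta$, call an index $i>M$ *slow* if $\Phi_i\ge(1-\theta^2)\Phi_{i-M-1}$. Indices $i\le M$ are not slow.

**Lemma 3.4.** *One can choose $\theta\in(0,1)$ with $\theta^{-1}\le C^M\min\{\varepsilon^{-1},\exp(C2^{M/2})\}$ so that:*

(a) *$H_i\le1+H_{i-1}/4$ for every slow $i$;*

(b) *no $M+1$ consecutive indices $i$ are all slow with $H_{i-1}<4$.*

**Proof.** Let $J$ be the least positive integer such that $J\ge M/2$ or $\delta^{2^{J+1}}\le\varepsilon$. Put

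$$Z=\min\{\varepsilon^{-1},\exp(C_12^{M-J})\},\qquad \theta=\min\{\delta^{2^J},A^{-M}/Z\},$$

where $A$ is a large constant. By the choice of $J$, both $Z$ and $\delta^{-2^J}$ are at most $\delta^{-2}\min\{\varepsilon^{-1},\exp(C2^{M/2})\}$. This gives the bound on $\theta^{-1}$. Moreover $Z^{2^{-J}}\le C_3:=\max\{\exp C_1,\delta^{-2}\}$, so

$$\theta Z\le A^{-M},\qquad \theta^{1-2^{-J}}Z\le C_3A^{-M/2}. \tag{3.3}$$

Let $i$ be slow and $\nu=\nu_i$. Since $J\le M$, we have $\nu-1-J\ge\nu_{i-M}-1$. Thus Lemma 3.3 applies with $V=\Phi_{i-M-1}$. We claim that

$$D_l\le C_1^MZH_{i-1},\qquad \nu_{i-1}\le l\le\nu. \tag{3.4}$$

Up to $l=\max\{\nu_{i-1},\nu-1-J\}$ this follows from Lemma 3.2. Afterwards (3.2) gives $D_{l+1}\le1+D_l/8$, which preserves the bound. Consequently $H_i\le1+C_2\theta C_1^MZH_{i-1}$, and (3.3) gives (a) for large $A$.

Suppose that (b) fails for $i-M,\dots,i$. Applying (3.4) to each of these indices gives $D_{\nu-1-J}\le4C_1^MZ$. Iterating $\omega_{l+1}\le Bu_l(1+\omega_l)$ and using (3.2) and (3.3), we obtain

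$$\omega_{\nu-1}\le\sum_{j\ge1}(8\kappa)^{-j}+4C_1^MC_2^J\theta^{1-2^{-J}}Z\le\frac1{2\kappa}$$

for large $A$. Lemma 3.1(c) then gives $u_{\nu-1}\ge c$, contrary to (3.2). $\square$

**Theorem 3.1.** *Under Assumption 3.1, Algorithm 2.1 satisfies*

$$N(\varepsilon)\le C^M\min\{\varepsilon^{-2},\exp(C2^{M/2})\}\ln(2/\varepsilon).$$

**Proof.** We have $\sum_{i>M}\ln(\Phi_{i-M-1}/\Phi_i)\le(M+1)\ln(2/\varepsilon^2)$. The number of indices in $\{1,\dots,I\}$ that are not slow is therefore at most

$$n_1=M+(M+1)\theta^{-2}\ln(2/\varepsilon^2).$$

The quantity $\ln\max\{H_i,2\}$ starts at its least possible value. By Lemma 3.2 it increases by at most $C2^M$ at any index. By Lemma 3.4(a) it does not increase at a slow index, and it decreases by at least $\ln2$ if also $H_{i-1}\ge4$. So at most $C2^Mn_1$ slow indices have $H_{i-1}\ge4$. Lemma 3.4(b) now gives $I\le(M+1)(1+n_1+C2^Mn_1)$. Finally, $N\le MI$. $\square$

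**Remark.** Fix $\bar D\ge1$, and reset $d_k$ to $-g_k$ whenever $D_k>\bar D$. Lemmas 3.1 and 3.3 remain valid. If $\Phi_i\ge(1-\theta^2)\Phi_{i-2}$, then Lemma 3.3 with $J=1$ gives $u_{\nu_i-1}<c$ and $\omega_{\nu_i-1}\le C_2\theta^{1/2}\bar D$. For a small $\theta$ independent of $M$, this contradicts Lemma 3.1(c). Hence the restarted method has $N(\varepsilon)=O(M\ln(2/\varepsilon))$. The case $\bar D=1$ is the residual direction.

## 4. Worst-case examples

From now on $\lambda_k\equiv\lambda$, $\sigma_k\equiv1$, and Step 3 halves $\alpha_\pm$. As in the examples of Cartis, Gould and Toint [1], we prescribe an orbit and then interpolate.

The orbit is made of cycles. In the first half of a cycle, the residual and $D_k$ both grow by a factor of about $1/\varepsilon$. In the second half, rapidly shrinking steps bring the residual to within a relative distance of about $\varepsilon^2$ of its previous maximum. One further step returns to a small residual.

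We identify $\mathbb R^2$ with $\mathbb C$ and write $g=SG$, where $S$ is a power of 2 and $G$ is close to the identity. For the moment let $\eta_k=0$. In terms of $G$ and its directions, the trial steplengths are $S,-S,S/2,-S/2,\dots$. The penalty in (2.2) for a step $s$ lies between $\gamma'|s|^2$ and $\gamma|s|^2$, where

$$\gamma'=\gamma_2/S^2,\qquad \gamma=(\gamma_1+\gamma_2)/S^2.$$

Write $d=G\cdot(-1+\mathrm i\omega)$, where $\omega$ now carries a sign, and $D=\sqrt{1+\omega^2}$. If a step of sign $\chi$ multiplies $G$ by $\zeta=Re^{\mathrm i\psi}$, then (2.1) becomes

$$\chi\omega_+=(R-\cos\psi)(\omega\cos\psi+\sin\psi)+(1-\lambda)\sin\psi\,(\cos\psi-\omega\sin\psi), \tag{4.1}$$

or equivalently

$$\chi\omega_+=\omega(\operatorname{Re}\zeta-1+\lambda\sin^2\psi)+\operatorname{Im}\zeta-\lambda\sin\psi\cos\psi. \tag{4.2}$$

Fix $\tau_0\in(0,10^{-3}]$. We choose, in this order, $\tau>0$ small, $T$ large, $S$ large and $Y=1/(3\varepsilon)$ large. If $\lambda\ne0$, we require $\tau^2\le|\lambda|/4$. In the construction, constants in $O(\cdot)$ depend only on $\lambda$, and $o(\cdot)$ refers to $Y\to\infty$. The constant $C$ is independent of $Y$ and $M$.

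We begin with the first half of the cycle. Put $x_0=G_0=1$ and $\omega_0=0$. While $|x_k|<Y/(4T)$, let $\alpha_k$ be the largest of $S,S/2,\dots$ with $|x_k+\alpha_kd_k|\le Y$, and set

$$x_{k+1}=x_k+\alpha_kd_k,\qquad G_{k+1}=e^{\mathrm i(-1)^k\tau}x_{k+1}.$$

**Lemma 4.1.** *This process stops at an index $q\le\log_2\ln Y-2$. We have $R_k:=|x_{k+1}/x_k|\ge T$ for $k<q$, and $\alpha_k=S$ for $k<q-1$. Each $\arg x_k$ is within $2\tau$ of a multiple of $\pi/2$. Moreover $D^*:=D_q$ satisfies*

$$(\tau/4)^q|x_q|\le D^*\le2^q|x_q|. \tag{4.3}$$

**Proof.** If $\alpha_k=S$, then $R_k\ge SD_k/2\ge T$. Otherwise $|x_k+2\alpha_kd_k|>Y$, so $|x_{k+1}|\ge Y/4$. Then $R_k\ge T$ and the process stops.

The angle between $d_k$ and $x_{k+1}$ is at most $\arcsin(1/R_k)$. The sine of the angle between $d_k$ and $G_{k+1}$ is therefore at least $\tau/2$. This sine equals $|\omega_k\cos\psi+\sin\psi|/D_k$, so (4.1) gives

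$$\tau R_kD_k/4\le D_{k+1}\le2R_kD_k.$$

This proves (4.3), and also $D_k\ge(\tau S/8)^{2^k-1}$ for $k<q$. Hence $Y\ge R_{q-2}\ge(\tau S/8)^{2^{q-2}}$, which gives the bound on $q$ once $\ln(\tau S/8)\ge16$.

Finally, $x_1$ is real. Modulo $\pi/2$, each later step changes the argument by $\pm\tau+O(1/D_k+1/R_k)$, with alternating signs. The errors sum to $O(1/(\tau S)+1/T)$. $\square$

For the second half, put $T_j=2^jT$ and define the integer $m$ and the number $\xi>0$ by

$$T^3\le(D^*)^{2^{-m}}<T^6,\qquad \xi^{2^m}=\frac1{D^*}\prod_{j=0}^mT_j^6.$$

By Lemma 4.1, $D^*=Y^{1+o(1)}$. For large $Y$ it follows that $\log_2\ln Y-C\le m\le\log_2\ln Y-1$ and $T^{-6}\le\xi\le T^{-2}$. Set

$$\ell_*=T_m^{15}\xi^{2^m},\qquad \beta=T_m^{-2},\qquad t=1-\ell_*^2.$$

From (4.3) we obtain

$$1/|x_q|\le\xi^{2^m}\le\ell_*\le Y^{-1}\exp\big(C(\ln\ln Y)^2\big). \tag{4.4}$$

For $j<m$, let $c_j$ be the number determined by

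$$c_j\in(1+1/T_j)\,2^{\mathbb Z},\qquad T_j^{-6}\xi^{2^j}\le c_j<2T_j^{-6}\xi^{2^j}. \tag{4.5}$$

The number $c_m\in[-\beta\ell_*,\beta\ell_*]$ will be chosen later. Since $\xi^{2^j}\le T_j^{-2}$ and $c_{m-1}=Y^{-1/2+o(1)}$, we have $|c_{j+1}|\le T_j^{-2}c_j$ for all $j<m$.

The iterates after $x_q$ are called $z_0,\dots,z_{m+1}$. From here on, a subscript $j,l,m$ or $m+1$ on $G,d,s,\omega,D,\chi$ refers to these points. We prescribe $G_j=(1-c_j)z_j$ for $j\le m$ and write $\ell_j=|s_j|/|z_j|$. All steplengths are powers of 2, chosen as follows.

- The step from $x_q$ to $z_0$ has sign $+$ and length in $[0.7,1.4)\,|x_q|$.
- For $j<m$, we take $\chi_j=1$ and $\ell_j\in[1,2)\,T_j^2c_j$.
- We take $\chi_m=-1$ if $\lambda<1$ and $\chi_m=1$ otherwise. The steplength is independent of $c_m$, and gives $\ell_m\in[1,2)\,\ell_*$ when $c_m=0$.

The lower bounds on $D^*$ and, in the next lemma, on $D_j$ show that these steplengths are smaller than $S$. Write $z_{m+1}=Xe^{\mathrm i\Theta}$.

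**Lemma 4.2.** *Uniformly in $c_m$, the numbers $\omega_j$, $j\le m$, have a common sign, $D_j\ge T_m^6$ for $j\le m$, and $D_m\le T_m^{14}$. For $j<m$,*

$$|d_{j+1}|=c_j|d_j|\big(1+O(T_j^{-2})\big),\qquad \ell_{j+1}=O(T_j^{-2})\ell_j. \tag{4.6}$$

*Also $\ell_*/2\le\ell_m\le3\ell_*$, $1.2\le X/|x_q|\le1.75$, and $\Theta$ is within $12^\circ$ of an odd multiple of $45^\circ$.*

**Proof.** For the step to $z_0$ we have $\operatorname{Re}\zeta=\cos\tau+O(c_0)+o(1)$ and $0.3\le\sin^2\psi\le0.7$. The choice of $\tau$ gives $|\cos\tau-1+\lambda\sin^2\psi|\ge\tau^2/3$. By (4.2), the value $D'$ of $D$ at $z_0$ lies in $[\tau^2/4,1+|\lambda|]\,D^*$. By (4.5) and the definition of $\xi$,

$$D^*\prod_{j<m}c_j\in[1,2^m]\,T_m^6/\xi,\qquad\text{so}\qquad 2T_m^6\le D'\prod_{j<m}c_j\le T_m^{14}/2. \tag{4.7}$$

Since $G_j$ is a positive multiple of $z_j$, for $j\le m$ and real $b$ we have

$$\frac{z_j+bs_j}{z_j}=1+b\chi_j\ell_j\,\frac{-1+\mathrm i\omega_j}{D_j}. \tag{4.8}$$

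Suppose that $j<m$ and $D_j\ge T_m^6$. For the step from $z_j$,

$$\operatorname{Re}\zeta-1=c_j+O(c_j^2+|c_{j+1}|+\ell_j/D_j),$$

while $\operatorname{Im}\zeta$, $\sin\psi$ and $|\zeta|-1$ are $O(\ell_j)$. As $\ell_j^2\le8T_j^{-2}c_j$, formula (4.2) gives $\omega_{j+1}=c_j\omega_j(1+O(T_j^{-2}))$. The product of these error factors is $1+O(T^{-2})$. Induction and (4.7) now give the claims on $\omega_j$ and $D_j$, and the first part of (4.6). The latter gives the range of $\ell_m$, and the second part of (4.6) follows from the definitions.

Finally, $d_q$ is within $2\tau$ of being perpendicular to $x_q$. The step to $z_0$ therefore turns the iterate by an angle between $34^\circ$ and $56^\circ$, and multiplies its modulus by a number in $[1.21,1.74]$. The later steps have total relative length $O(T^{-4})$. Lemma 4.1 completes the proof. $\square$

Conjugating the whole construction if necessary, we assume that $\omega_j>0$ for $j\le m$. Put $\omega_*=0$ if $\lambda\ne1$, and $\omega_*=\ell_*/T$ if $\lambda=1$. Thus $(1-\lambda)\omega_*=0$. Prescribe

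$$G_{m+1}=\frac{1-t/X}{1-\mathrm i\omega_*}\,z_{m+1},\qquad F=|G_{m+1}|.$$

Then $F\le X$ and $F=X(1-O(\ell_*))$.

**Lemma 4.3.** *One can choose $c_m$ so that $\omega_{m+1}=\omega_*$ and $F\ge(1+\xi^{2^m})|G_m|$.*

**Proof.** By (4.4) and Lemma 4.2, $\ell_*^2+1/X=o(\ell_*/D_m)$. For the step from $z_m$, (4.8) therefore gives, uniformly in $c_m$,

$$\operatorname{Re}\zeta-1=c_m-\chi_m\ell_m/D_m+o(\ell_*/D_m),\qquad \operatorname{Im}\zeta=\chi_m\ell_m+\omega_*+o(\ell_*).$$

Substitution in (4.2) yields

$$\omega_{m+1}=\chi_mD_mc_m-\lambda\ell_m+o(\ell_*).$$

At $c_m=\pm\beta\ell_*$ the first term takes opposite signs and has modulus at least $T_m^4\ell_*$. By continuity, some $c_m$ gives $\omega_{m+1}=\omega_*$. For this value,

$$|\zeta|-1=\chi_m\frac{(\lambda-1)\ell_m+\omega_*}{D_m}+o(\ell_*/D_m)\ge\frac{\ell_*}{CD_m}\ge\xi^{2^m}.\qquad\square$$

With this choice, $d_{m+1}=-(1-t/X)z_{m+1}$. The cycle ends with the *return step*, of steplength 1, to the point $te^{\mathrm i\Theta}$. There we prescribe $G=te^{\mathrm i\Theta}$. For this step $\zeta$ is a positive multiple of $1-\mathrm i\omega_*$, so both terms of (4.1) vanish. The final point, residual and direction are thus the images of the initial ones under $tQ$, where $Q$ is the reflection $Qx=e^{\mathrm i\Theta}\bar x$. The number of steps in the cycle is

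$$p=q+m+3\le2\log_2\ln Y. \tag{4.9}$$

We now define the mapping. Let $\theta_j=\arg(z_j/z_{m+1})$. By (4.6) and (4.8),

$$\theta_j=-\chi_j\ell_j\big(1+O(T_j^{-2})\big),\qquad j\le m. \tag{4.10}$$

For $j\le m$ let $I_j$ be the interval with centre $\theta_j$ and radius $\ell_j/(4T_j)$, and let $I_{m+1}=[-\ell_m/4,\ell_m/4]$. These intervals are disjoint. Define a continuous function $U:[-\frac18,\frac18]\to\mathbb C$ by setting $U(\theta)=1+\beta|\theta|$ outside them, setting $U(\theta_j)=G_j/z_j$, and interpolating linearly on each half of $I_j$.

The variation of $U$ is $O(T_j^{-2}\ell_j)$ on $I_j$ for $j\le m$, and $O(\ell_m/T)$ on $I_{m+1}$. Hence $|U-1|$ and the Lipschitz constant of $U$ are $O(1/T)$.

Put $F_0=F/t$ and $G(0)=0$, and prescribe $G$ on the following pieces:

- on each segment $[0.99,1]\,x_k$, $0\le k\le q$, put $G(x)=(G_k/x_k)x$;
- for $x=\rho e^{\mathrm i(\Theta+\theta)}$ with $0.98X\le\rho\le1.01X$ and $|\theta|\le\frac18$, put $G(x)=U(\theta)x$;
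- on the segment $-[0.98,1.01]\,z_{m+1}$, put $G(x)=F_0x/(F_0-1)$;
- on the reflections of these pieces, put $G(Qx)=QG(x)$.

**Lemma 4.4.** *Given any finite subset of the pieces, there is a $C^\infty$ mapping $G:\mathbb R^2\to\mathbb R^2$ that takes the prescribed values there and satisfies $G(0)=0$ and $\|G'(x)-I\|\le\tau_0$ everywhere.*

**Proof.** On each piece, $h(x)=G(x)-x$ is $O(\tau+1/T)$-Lipschitz and $|h(x)|=O(\tau+1/T)|x|$. By Lemmas 4.1 and 4.2, two distinct pieces are separated by a factor of at least $1.1$ in modulus or by at least $18^\circ$ in argument. So $h$ is $O(\tau+1/T)$-Lipschitz on their union with the origin. We may assume that this constant is at most $\tau_0/2$.

By Kirszbraun's theorem [9], a Lipschitz map from a subset of $\mathbb R^2$ into $\mathbb R^2$ extends to the plane with the same constant. Extend $h$ and mollify it. Then restore the finitely many required values by adding multiples of fixed smooth bumps with disjoint supports. The Lipschitz constant of this correction tends to zero with the mollification radius. $\square$

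We apply Lemma 4.4 to all iterates and trial points of the finite run below that lie in the pieces. It remains to verify the decisions of the line search.

**Lemma 4.5.** (a) *The largest residual in the cycle is $F$. The left side of (2.2) is at most $F_0^2$ at every prescribed step, and at most $F^2$ at the return step.*

(b) *At every trial that precedes a prescribed step, the left side of (2.2) is at least $X^2(1+\beta\ell_*/8)^2$.*

*Both statements remain true, with the corresponding scaling, if the cycle is reflected by $Q$ or scaled, as long as the scale factors of its initial and final points lie in $[0.99,1]$.*

**Proof.** From (4.6), (4.8) and $1/D_j\le\beta^2$,

$$1-3\beta^2\ell_j\le X^2/|z_j|^2\le1+2\ell_j^2+3\beta^2\ell_j,\qquad j\le m. \tag{4.11}$$

(a) The steps to $x_1,\dots,x_q$ and the return step have length at most $2X$ and end with residual at most $X/1.2$. They satisfy the claim because $\gamma$ is small.

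For $j<m$ we have $\ell_j^2+\beta^2\ell_j=O(T^{-2})c_j$ and $\ell_*=o(c_j)$. Thus (4.11) gives $|G_j|\le(1-c_j/2)F$. This suffices for the step to $z_0$, since $c_0\ge T^{-12}$ and $S$ is chosen after $T$. It also suffices for the steps to $z_j$, $0<j<m$, since

$$\ell_{j-1}^2\le16T_{j-1}^{-8}\xi^{2^j}\le c_j/4.$$

For the step to $z_m$, use $\ell_{m-1}^2\le\xi^{2^m}$ and Lemma 4.3. For the step to $z_{m+1}$, the penalty is at most $10\gamma\ell_*^2F^2\le F_0^2-F^2$.

(b) Since $|G(x)|\ge0.999|x|$, the claim holds at every trial point of modulus at least $1.004X$. Trials preceding the step to $x_q$ have modulus at least $(2-3/T)|x_q|\ge1.08X$. Those preceding the step to $z_0$ are at least twice as long as that step and almost perpendicular to $x_q$, so they have modulus at least $1.3X$.

Trials preceding the return step have modulus at least $2X$, except for $-(1-2t/X)z_{m+1}$. At that point $|G|=X(1+o(1))$ and the penalty is at least $3\gamma'X^2$, which suffices.

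The remaining trials are $z=z_j+bs_j$ with $j\le m$ and $b\in\{\pm2,\pm4,\dots\}$, and also $b=-1$ when $j=m$ and $\chi_m=-1$. Put $v=|b|\ell_j$. If $v>1/10$, then (4.8) and (4.11) give $|z|\ge1.004X$. Otherwise $z$ lies in the sector, at the angle

$$\theta=\theta_j+b\chi_j\ell_jf,\qquad f=1+O(v^2+1/D_j),\qquad 0.99\le f\le1.01.$$

By (4.10), $|\theta|\ge v/3$, and both $|\theta|$ and $|\theta-\theta_j|$ are at least $0.9\ell_j$. Hence $\theta\notin I_l$ for $l\ge j$.

Suppose that $\theta\in I_l$ with $l<j$. Then $v\le4\ell_l$, and (4.6) and (4.10) give

$$|v/\ell_l-1|\le1/(4T_l)+O(T_l^{-2}).$$

On the other hand, $|b|$ and all steplengths are powers of 2. By (4.5), (4.6) and (4.8), $v/\ell_l$ is a power of 2 times

$$\prod_{k=l}^{j-1}\big(1+1/T_k+O(T_k^{-2})\big)\in\big[1+1/(2T_l),\,1+3/T_l\big].$$

These two statements are incompatible. Therefore $U(\theta)=1+\beta|\theta|\ge1+\beta v/3$. Also

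$$\frac{|z|^2}{X^2}\ge\frac{1+v^2-2\beta^2v}{1+2\ell_j^2+3\beta^2\ell_j}\ge1-O(\beta^2v),$$

because either $v\ge2\ell_j$, or $j=m$ and $\ell_m\le\beta^2$. Thus $|G(z)|\ge X(1+\beta v/4)$, and $v\ge\ell_*/2$.

The last assertion holds because the prescribed values are positively homogeneous on each piece and commute with $Q$, and the scaled points used above remain in their pieces. $\square$

**Theorem 4.1.** *Let $\lambda\in\mathbb R$, $\gamma_1,\gamma_2>0$ and $\tau_0\in(0,1)$. For every sufficiently large power of two $S$, there are $C,\varepsilon_0>0$ with the following property. Suppose that $\varepsilon<\varepsilon_0$, that*

$$2\log_2\ln(1/\varepsilon)\le M\le\varepsilon^{-1/2},$$

*and that $\{\eta_k\}$ is positive and summable. Then there are a starting point and a $C^\infty$ mapping $g:\mathbb R^2\to\mathbb R^2$, with $g(0)=0$ and $\|g'(x)-SI\|\le\tau_0S$ everywhere, for which Algorithm 2.1 with $\lambda_k\equiv\lambda$, $\sigma_k\equiv1$ and halving has*

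$$N(\varepsilon)\ge\varepsilon^{-2}\exp\big(-C(\ln\ln(1/\varepsilon))^2\big).$$

*The example satisfies Assumption 3.1 with $\mu=(1-\tau_0)S$ and $L=(1+\tau_0)S$.*

**Proof.** We may assume that $\tau_0\le10^{-3}$. First let $\eta_k=0$, and start at the point $1-F_0$. It lies in the segment $-[0.98,1.01]X$, which is a reflected piece, and there $G=-F_0$.

The trials preceding steplength 1 have modulus at least $2X$, except for $1+F_0$. At that point $|G|=X(1+o(1))$ and the penalty is at least $3\gamma'X^2$. All these trials are rejected. Steplength 1 is accepted and leads to the point 1, with $\omega=0$ by (4.1).

We claim that the run then follows the images of the cycle under $t^rQ^r$, $r=0,1,\dots$, as long as $t^{r+1}\ge0.99$. Measure the $r$th image in units of $t^r$. The iterate just before it has residual $F_0$. By (4.9), $p\le M$, so this iterate stays in the memory during the first $p-1$ steps. At the return step the memory contains the residual $F$. By Lemma 4.5(a), every prescribed step passes the test.

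In the same units, the right side of (2.2) is at most

$$F^2t^{-2M}\le X^2\big(1+O(M\ell_*^2)\big).$$

Since $M\ell_*\le Y^{-1/2+o(1)}=o(\beta)$, Lemma 4.5(b) shows that all earlier trials fail. This proves the claim.

At least $\lfloor0.01\ell_*^{-2}\rfloor$ cycles are completed. Throughout them $|G|\ge0.99>\varepsilon F_0$, because $F_0\le2Y$. The bound now follows from (4.4).

To restore the tolerances, replace $g(x)$ by $Kg(x/K)$ and multiply the starting point by $K$. The Jacobian bound is unchanged, and every term of (2.2) except $\eta_k$ is multiplied by $K^2$. Accepted trials remain accepted. For large $K$ the finitely many rejected trials remain rejected, and Assumption 3.1(ii) holds. $\square$

**Corollary 4.1.** *Fix the algorithm and the constants $\mu,L$ as in Theorem 4.1. Let $N^*(M,\varepsilon)$ be the supremum of $N(\varepsilon)$ over all instances satisfying Assumption 3.1. As $\varepsilon\to0$,*

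$$\frac{\ln N^*(M,\varepsilon)}{\ln(1/\varepsilon)}\to\begin{cases}0,&\text{if } M-2\log_2\ln(1/\varepsilon)\to-\infty,\\[2pt] 2,&\text{if } M\ge2\log_2\ln(1/\varepsilon)\text{ and }M=o(\ln(1/\varepsilon)).\end{cases}$$

*Moreover, $\sup_\varepsilon N^*(M,\varepsilon)/\ln(2/\varepsilon)=\exp(\Theta(2^{M/2}))$ as $M\to\infty$.*

**Proof.** Combine Theorems 3.1 and 4.1. For the last lower bound, take $\varepsilon=\exp(-2^{M/2})$. $\square$

**Remark.** (1) Theorem 4.1 also covers the tolerances $\eta_k=\|g_0\|/(1+k)^2$ used in [4], since they grow only linearly in $K$.

(2) The mapping depends on $\varepsilon$, and $S$ is large, so the unit trial step is much too long. The constants are not meant to describe practical accuracies. We claim no lower bound for the interpolating backtracking used in the experiments of [4]. The theorem shows that an analysis of Algorithm 2.1 in its stated generality cannot improve the exponent 2 or the order $2^{M/2}$ in Theorem 3.1. The restarted method of Section 3 solves the same examples, with the same trial steplengths, in $O(M\ln(2/\varepsilon))$ iterations.

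(3) We have not determined whether the factor $C^M$ in Theorem 3.1 is needed when $\varepsilon$ is fixed.

## References

[1] C. Cartis, N.I.M. Gould, Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, SIAM J. Optim. 20 (2010) 2833–2852.

[2] C. Cartis, Ph.R. Sampaio, Ph.L. Toint, Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization, Optimization 64 (2015) 1349–1361.

[3] W. Cheng, A two-term PRP-based descent method, Numer. Funct. Anal. Optim. 28 (2007) 1217–1230.

[4] W. Cheng, Y. Xiao, Q.-J. Hu, A family of derivative-free conjugate gradient methods for large-scale nonlinear systems of equations, J. Comput. Appl. Math. 224 (2009) 11–19.

[5] Y.H. Dai, On the nonmonotone line search, J. Optim. Theory Appl. 112 (2002) 315–330.

[6] J.C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, SIAM J. Optim. 2 (1992) 21–42.

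[7] G.N. Grapiglia, F. Chorobura, Worst-case evaluation complexity of derivative-free nonmonotone line search methods for solving nonlinear systems of equations, Comput. Appl. Math. 40 (2021).

[8] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986) 707–716.

[9] M.D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, Fund. Math. 22 (1934) 77–108.

[10] W. La Cruz, J.M. Martínez, M. Raydan, Spectral residual method without gradient information for solving large-scale nonlinear systems of equations, Math. Comp. 75 (2006) 1429–1448.

[11] D.H. Li, M. Fukushima, A derivative-free line search and global convergence of Broyden-like method for nonlinear equations, Optim. Methods Softw. 13 (2000) 181–201.

[12] L. Zhang, W. Zhou, D.H. Li, A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence, IMA J. Numer. Anal. 26 (2006) 629–640.
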